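\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bz}{\mathbf z}
\newcommand{\cL}{\mathcal L}
\newcommand{\T}{\mathsf T}

\title{The damping window for covariance spectra\\ of random linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a noisy linear system with an $N\times N$ random coupling
matrix and damping $1+\delta$. As $\delta\to0$, the variance-weighted
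spectrum of its stationary covariance follows a beta-product law on the
scale $\delta^{-2}$. Feng proved this for bounded iid real entries and
deterministic $\delta\ge N^{-1/2+\varepsilon}$. We prove it for
$(1+\varepsilon)\sqrt{\log N/(8N)}\le\delta=o(1)$, for every fixed
$\varepsilon>0$. The constant cannot be lowered, since Gaussian systems
are unstable below it. The normalized entries need only be independent,
centered and of variance one, with uniformly bounded fourth moments.
They may be real, or complex with zero pseudovariance. The convergence,
in probability, is uniform over the window, so the damping may depend on
the matrix. The proof follows resolvents as rows and columns are added,
and obtains the constant from an approximate supermartingale built from
the resolvent applied to a Gaussian vector.
\end{abstract}

\section{Introduction}

Let $N$ linearly coupled variables be damped at a common rate and
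driven by independent white noises:
\begin{equation}\label{eq:OU}
 dY_t=\bigl(X_N-(1+\delta)I\bigr)Y_t\dd t+dB_t .
\end{equation}
When the eigenvalues of $X_N$ fill the unit disk and $\delta$ is small,
most of the stationary variance lies in a small fraction of the
directions. Feng \cite{Feng} found how it is shared among them, provided
that $\delta$ exceeds $N^{-1/2}$ by a power of $N$. The system tolerates
less damping than this. For Gaussian couplings, stability is lost only
near
\[
 \delta_c=\delta_c(N)=\sqrt{\frac{\log N}{8N}} .
\]
On the way to $\delta_c$, individual eigenvalues approach the line
$\Re z=1+\delta$, and their slow modes could take a visible share of the
variance. We show that the limit law is unchanged as long as
$\delta\ge(1+\varepsilon)\delta_c$.

Throughout, $X_N=N^{-1/2}(\xi_{ij})$ has independent entries, whose laws
may depend on $i$, $j$ and $N$. For a fixed $K_4<\infty$ we assume
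\begin{equation}\label{eq:H}
\begin{gathered}
 \E\xi_{ij}=0,\qquad \E|\xi_{ij}|^2=1,\qquad \E|\xi_{ij}|^4\le K_4,\\
 \text{and either all $\xi_{ij}$ are real, or $\E\xi_{ij}^2=0$ for all $i,j$.}
\end{gathered}
\end{equation}
Put $\tau_N=N^{-1}\tr$ and $\alpha_N=\max\Re\spec(X_N)$. If
$\alpha_N<1+\delta$, the stationary covariance is
\begin{equation}\label{eq:Q}
 Q_{N,\delta}=\int_0^\infty e^{-2(1+\delta)t}e^{tX_N}e^{tX_N^*}\dd t .
\end{equation}
Otherwise we set $Q_{N,\delta}=0$. Its eigenvalues are
$\lambda_1\ge\dots\ge\lambda_N$. As in \cite{Feng}, we weight each
eigenvalue by the variance it carries:
\begin{equation}\label{eq:nu}
 \nu_{N,\delta}(f)=\delta^{1/2}\tau_N\bigl[Q_{N,\delta}f(\delta^2Q_{N,\delta})\bigr].
\end{equation}
Feng's limit is built from independent
$U\sim\operatorname{Beta}(1/4,3/4)$ and
$V\sim\operatorname{Beta}(3/4,5/4)$:
\[
 \nu_*=(2\sqrt2)^{-1}\operatorname{Law}(UV/2),\qquad
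 H(x)=\int_{(x,\infty)}y^{-1}\nu_*(\mathrm dy).
\]
The function $H$ is continuous and is a decreasing bijection from
$(0,1/2)$ onto $(0,\infty)$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}. Fix $\varepsilon>0$, let $\bar\delta_N\to0$ be
deterministic with $\bar\delta_N\ge(1+\varepsilon)\delta_c$, and put
\[
 \mathcal I_N=\bigl[(1+\varepsilon)\delta_c,\ \bar\delta_N\bigr].
\]
With probability tending to one, the system is stable for every
$\delta\in\mathcal I_N$. For every bounded continuous $f$ on
$[0,\infty)$,
\begin{equation}\label{eq:weak}
 \sup_{\delta\in\mathcal I_N}|\nu_{N,\delta}(f)-\nu_*(f)|\xrightarrow{\Prob}0 .
\end{equation}
For all $0<a<b<\infty$,
\begin{gather}
 \sup_{\delta\in\mathcal I_N}\ \sup_{x\in[a,b]}
 \left|\frac{\#\{j:\lambda_j(Q_{N,\delta})>x\delta^{-2}\}}{N\delta^{3/2}}-H(x)\right|
 \xrightarrow{\Prob}0,\label{eq:counts}\\
 \sup_{\delta\in\mathcal I_N}\ \sup_{r\in[a,b]}
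 \bigl|\delta^2\lambda_{\lceil rN\delta^{3/2}\rceil}(Q_{N,\delta})-H^{-1}(r)\bigr|
 \xrightarrow{\Prob}0.\label{eq:ranks}
\end{gather}
\end{theorem}

This contains \cite[Theorem~1.1]{Feng} and extends it in three ways.
The window reaches $(1+\varepsilon)\delta_c$. Bounded iid entries are
replaced by independent entries with four moments. Finally, all dampings
are treated at once, so $\delta$ may be chosen after the matrix has been
seen.

The lower end of the window comes from the following estimate.

\begin{theorem}\label{thm:resolvent}
Assume \eqref{eq:H} and fix $0<\varepsilon\le1$. With probability
tending to one, simultaneously for all $z$ with
$\Re z\ge1+(1+\varepsilon)\delta_c$, the matrix $z-X_N$ is invertible and
\[
 \frac1N\|(z-X_N)^{-1}\|_{\HS}^2\le\frac{32}{\varepsilon\,(|z|^2-1)} .
\]
\end{theorem}

For two families of ensembles it is known that
\begin{equation}\label{eq:abscissa}
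 (\alpha_N-1)/\delta_c\xrightarrow{\Prob}1 .
\end{equation}
The first consists of the real and complex Ginibre ensembles
\cite{AP,Bender}; see \cite[Theorem~1]{CESXa}. The second consists of
iid complex matrices whose entry law is fixed, centered and of variance
one, with $\E\xi^2=0$, all moments finite and a density in $L^q$ for
some $q>1$ \cite[Theorem~2.3]{CESXb}. Combining \eqref{eq:abscissa} with
Theorem~\ref{thm:main} gives the next statement.

\begin{corollary}\label{cor:sharp}
Assume \eqref{eq:H} and \eqref{eq:abscissa}, and fix $0<\varepsilon<1$.
If $\delta_N\le(1-\varepsilon)\delta_c$, the system is unstable with
probability tending to one, and $\nu_{N,\delta_N}$ does not converge to
$\nu_*$. If instead $1+\delta_N=\alpha_N+\mathfrak g_N$, with a
deterministic gap $\varepsilon\delta_c\le\mathfrak g_N\to0$, then
$\nu_{N,\delta_N}\Rightarrow\nu_*$ in probability.
\end{corollary}

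Thus the constant in Theorem~\ref{thm:main} is optimal for the class
\eqref{eq:H}, in both the real and the complex case. We do not prove
\eqref{eq:abscissa} for every ensemble in that class, and we do not treat
$\delta=(1+o(1))\delta_c$. Nor do we claim that four moments are
necessary.

\subsection{Previous work}

The law $\nu_*$, the weighting \eqref{eq:nu} and the passage from the
weighted law to ranks are due to Feng \cite{Feng}. We use his theorem
for the circular element and replace all of his finite-matrix estimates.
Those consist of word counts, valid for times up to a small multiple of
$\sqrt N$, and of an energy bound from the local law of Alt, Erd\H os and
Kr\"uger \cite{AEK}, which needs all moments and a margin
$N^\varepsilon$. Zavatone-Veth \cite{ZV} computes the discrete-time
profile formally. Erd\H os, Kr\"uger and Renfrew \cite{EKR} obtain the
trace of two resolvents, which is the first formula in
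\eqref{eq:m12} at $s=1$. Haagerup, Kemp and Speicher \cite{HKS} study
the resolvent moments of a circular element at a single shift.

The rightmost eigenvalue of complex iid matrices is located in
\cite{CESXb}, and its Gumbel law is proved in \cite{CEXa}, both under
assumptions on all moments. The geometry behind $\delta_c$ is described
in \cite{CESXb}: roughly $N^{1/4}$ places along the boundary compete,
each with probability about $\exp(-N(|z|^2-1)^2/2)$. There this factor
comes from exact Ginibre formulas. Here it is derived directly for
general entries, and for the size of the resolvent, which the location
of the eigenvalues does not control. Han \cite{Han} treats deviations of
order one for subgaussian entries, using annealed integrals over a test
vector.

Several of our tools are adapted from elsewhere. Following a resolvent
along a matrix martingale is the method of random characteristics; see
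von Soosten and Warzel \cite{vSW}. Our martingale is the sequence of
minors, which Cipolloni, Erd\H os and Kolupaiev \cite{CEK} study by
Hermitization. Decorrelation at separated shifts is proved for
Hermitized resolvents, with all moments finite, in \cite{CEXb}. Testing
an inverse against a Gaussian vector is a device of Sankar, Spielman and
Teng \cite{SST}. The orthogonality of the coefficients of the
characteristic polynomial is used as in Bordenave, Chafa\"i and
Garc\'ia-Zelada \cite{BCG}.

\subsection{The argument}

By Plancherel's identity, the covariance is an integral of squared
resolvents along $\Re z=1+\delta$. We build the matrix one row and column
at a time, so that each step changes the resolvent by a matrix of rank
one. Traces of resolvent products then follow a triangular system of
differential equations. Section~\ref{sec:circular} analyzes this system.
Section~\ref{sec:minors} bounds the random error by a negative power of
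$N(|z|^2-1)^2$, with no logarithmic loss.
Section~\ref{sec:separated} shows that resolvents at separated shifts
are nearly orthogonal.

These estimates fail too often to be applied along the whole line when
$\delta$ is of order $\delta_c$. Section~\ref{sec:energy} therefore treats
the last $O(\sqrt N\log^2N)$ steps differently. For a Gaussian vector $g$,
the reciprocal of $N^{-1}\|(z-X)^{-1}g\|^2$ loses, in an averaged sense,
at most $1/N$ per step. Its Gaussian lower tail survives to the last
step, and this gives the constant. Analyticity of the determinant then
extends the bound from a sparse grid to the half-plane.
Section~\ref{sec:transfer} cuts the frequency integral into nearly
orthogonal blocks and compares each with its circular counterpart.

Constants $C,c>0$ may depend on $K_4$ and on any parameter declared
fixed, and $N$ is always large in terms of these. From now on
$K_0\ge4$ is fixed, and all estimates concern shifts with
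$1<|z|\le K_0$.

\section{The circular model}\label{sec:circular}

Let $\mathsf c$ be a standard circular element in a von Neumann algebra
with faithful normal tracial state $\tau$. Its spectral radius is one.
Define $q_\delta$ and $\nu_\delta$ by \eqref{eq:Q} and \eqref{eq:nu}, with
$(\mathsf c,\tau)$ in place of $(X_N,\tau_N)$.

\begin{theorem}[Feng {\cite[Theorem~2.1 and Lemma~2.7]{Feng}}]\label{thm:feng}
For $0<\delta\le1$, the integral defining $q_\delta$ converges in norm
and $\delta^2\|q_\delta\|\le3e/4$. As $\delta\downarrow0$, the finite
measures $\nu_\delta$ converge weakly to $\nu_*$.
\end{theorem}

A \emph{word of order $p$} is a cyclic list $\bz=(z_1,\dots,z_{2p})$ with
$|z_j|>1$. An odd position stands for the resolvent at $z_j$, and an even
position for its adjoint. Put $\zeta_j=z_j$ for odd $j$ and
$\zeta_j=\bar z_j$ for even $j$.

A nonempty set $J$ of positions cuts the cycle into $|J|$ \emph{arcs}.
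Each arc $I$ runs from one element of $J$ to the next and contains both
ends. If $l_I$ is its number of positions, then $\sum_I(l_I-1)=2p$. In
particular $l_I=2p+1$ when $|J|=1$. An arc with even $l_I$ is itself a
word $\bz_I$ of order $l_I/2$, in which positions keep their parity. Call
$J$ \emph{alternating} if all its arcs are even. Consider the system
\begin{equation}\label{eq:ode}
 \partial_sm_s(\bz)=\mathcal P_{\bz}(m_s):=
 \sum_{J\text{ alternating}}\ \prod_{j\in J}\zeta_j^{-1}\prod_Im_s(\bz_I),
 \qquad m_0(\bz)=\one_{\{p=1\}} .
\end{equation}
Corollary~\ref{cor:identify} will show that it produces the circular
traces at $s=1$. Write
\[
 h_s=\prod_{j=1}^{2p}(\zeta_j\zeta_{j+1}-s),\qquad k_s=\min_j|z_j|^2-s .
\]
Since $|\zeta_j\zeta_{j+1}-s|\ge k_s$, we have
\begin{equation}\label{eq:propagator}
 \left|\frac{\zeta_j\zeta_{j+1}-s'}{\zeta_j\zeta_{j+1}-s}\right|
 \le1+\frac{s-s'}{k_s}=\frac{k_{s'}}{k_s},\qquad 0\le s'\le s\le1 .
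\end{equation}

\begin{lemma}\label{lem:ode}
The system \eqref{eq:ode} has a unique solution on $[0,1]$, holomorphic
in $(\zeta_j)$ on $\{|\zeta_j|>1\}$. In orders one and two,
\begin{equation}\label{eq:m12}
 m_s(z,w)=\frac{z\bar w}{z\bar w-s},\qquad
 m_s(z_1,z_2,z_3,z_4)=\frac{s\,\zeta_1\zeta_2\zeta_3\zeta_4}{h_s}.
\end{equation}
In every fixed order $p$, $|\partial_s^im_s(\bz)|\le Ck_s^{2-3p-i}$ for
$i=0,1,2$.
\end{lemma}

\begin{proof}
For $p=1$ the equation is $\partial_sm=m^2/(z\bar w)$. For $p\ge2$, an
arc of order $p$ occurs only when $J=\{j,j+1\}$. These sets contribute
$m_s(\bz)\sum_j(\zeta_j\zeta_{j+1}-s)^{-1}$. Hence
$\partial_s(h_sm_s)$ equals $h_s$ times a polynomial in words of lower
order. This gives existence, uniqueness and holomorphy. For $p=2$ it
reads $\partial_s(h_sm_s)=\zeta_1\zeta_2\zeta_3\zeta_4$.

The bound with $i=0$ holds for $p\le2$ by \eqref{eq:m12}. If $J$ has
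$r\ge2$ even arcs, their orders add up to $p+r/2$. Its term is therefore
$O(k_s^{r/2-3p})=O(k_s^{1-3p})$ whenever the bound holds for its arcs.
For $p\ge3$, induction and \eqref{eq:propagator} give
\[
 |m_s|\le Ck_s^{-2p}\int_0^sk_{s'}^{1-p}\dd s'\le Ck_s^{2-3p}.
\]
The cases $i=1,2$ follow from \eqref{eq:ode} and its derivative.
\end{proof}

\section{Resolvent traces along the minors}\label{sec:minors}

\subsection{Adding a row and a column}

Let $X^{[n]}$ be the upper left $n\times n$ corner of $X_N$, and let
$\mathcal F_n$ be the $\sigma$-field it generates. Write $\E_n$ and
$\|\cdot\|_{(q)}$ for the expectation and the $L^q$ norm given
$\mathcal F_n$. Put
\[
 R_n(z)=(z-X^{[n]})^{-1},\qquad \kappa_n(z)=|z|^2-\frac nN,\qquad
 X^{[n+1]}=\begin{pmatrix}X^{[n]}&y\\x^*&d\end{pmatrix}.
\]
The variables $x,y,d$ are independent of each other and of
$\mathcal F_n$. Suppose that $R=R_n(z)$ exists, and let
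$\phi=\phi_n(z)=(d+x^*Ry)/z$. Schur's formula shows that
$\det(1-X^{[n+1]}/z)=(1-\phi)\det(1-X^{[n]}/z)$. If $\phi\ne1$, it gives
\begin{equation}\label{eq:schur}
 R_{n+1}(z)=R\oplus0+\frac{u_zv_z^*}{z(1-\phi)},\qquad
 u_z=\binom{Ry}{1},\quad v_z=\binom{R^*x}{1}.
\end{equation}
Expanding moments under \eqref{eq:H} gives, for every
$\mathcal F_n$-measurable matrix $A$,
\begin{equation}\label{eq:forms}
 \|x^*Ay\|_{(4)}+\|x^*Ax-\tfrac1N\tr A\|_{(2)}
 +\|y^*Ay-\tfrac1N\tr A\|_{(2)}\le\frac CN\|A\|_{\HS}.
\end{equation}

Part (a) of the next lemma is the inequality of Bercu and Touati
\cite{BT}. It gives Gaussian tails without bounded increments.

\begin{lemma}\label{lem:mart}
Let $\mu_n$ be finitely many square-integrable complex martingale
differences, and put $S_*=\max_k|\sum_{n<k}\mu_n|$. Let $L>0$ and
$V\ge1$.
\begin{enumerate}
\item[(a)] $\Prob\bigl(S_*\ge L,\ \sum_n(|\mu_n|^2+\E_n|\mu_n|^2)\le V\bigr)\le4e^{-L^2/(4V)}$.
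\item[(b)] Suppose that $\sum_n\E_n|\mu_n|^2\le V$ surely and
$\sum_n\E|\mu_n|^4\le\varrho$. Then $S_*\le L$ and
$\sum_n|\mu_n|^2\le2V$, outside probability $\varrho+4e^{-L^2/(12V)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real increments, the inequality $e^{a-a^2/2}\le1+a+a^2/2$ makes
$\exp\sum_{n<k}[\theta\mu_n-\frac12\theta^2(\mu_n^2+\E_n\mu_n^2)]$ a
supermartingale. Apply the maximal inequality to the real and imaginary
parts and optimize in $\theta$. For (b), also apply Chebyshev's
inequality to $\sum_n(|\mu_n|^2-\E_n|\mu_n|^2)$.
\end{proof}

\subsection{Comparison with the differential system}

For a word of order $p$, define
\[
 W_n(\bz)=\one_{\{p=1\}}+\frac1N\tr\bigl[R_n(z_1)R_n(z_2)^*\cdots R_n(z_{2p-1})R_n(z_{2p})^*\bigr].
\]
In order one we write $t_n(z,w)=W_n(z,w)$. Fix an integer $P\ge3$, and
take a scale $0<\eta\le1$ such that
\[
 M:=N\eta^2\ge\tfrac18\log N .
\]
Let $T(z)$ be the first $n\le N$ at which $z-X^{[n]}$ is singular, or at
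which
\[
 |W_n(z,\dots,z)-m_{n/N}(z,\dots,z)|>\kappa_n(z)^{-2p}\eta^{2-p}
\]
in some order $p\le P$. Put $T(z)=\infty$ if there is no such $n$.

Suppose that $n<T(z)$ and $\kappa_n=\kappa_n(z)\ge\eta$.
Lemma~\ref{lem:ode} then gives, for each fixed $l\ge2$,
\begin{equation}\label{eq:apriori}
 t_n(z,z)-1\le\frac2{\kappa_n},\qquad
 \tr(R_nR_n^*)^l\le CM^{\max(1,l/P)}(\kappa_n^2\eta)^{-l}.
\end{equation}
For $l>P$ we used $\tr A^l\le(\tr A^P)^{l/P}$, valid for $A\ge0$.

\begin{proposition}\label{prop:traces}
Let $S$ be a set of at most $2P$ shifts, and put
$\kappa_n=\min_{z\in S}\kappa_n(z)$. Let $n_*\le N$ satisfy
$\kappa_{n_*}\ge\eta$, and put $T=n_*\wedge\min_{z\in S}T(z)$.
\begin{enumerate}
\item[(i)] Outside probability $C\eta$, the resolvents at $S$ exist for
all $n\le T$, and
\[
 |t_n(z,w)-m_{n/N}(z,w)|\le CM^{-2/5}\kappa_n^{-2}\eta
 \qquad(n\le T,\ z,w\in S).
\]
\item[(ii)] Outside probability $C\eta+Ce^{-cM^{5/8}}$, every word of
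order $p\le P$ with letters in $S$ satisfies
\[
 |W_n(\bz)-m_{n/N}(\bz)|\le CM^{-1/48}\kappa_n^{-2p}\eta^{2-p}\qquad(n\le T).
\]
\item[(iii)] For each $z\in S$, $\Prob(T(z)\le n_*)\le C\eta+Ce^{-cM^{5/8}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (iii) follows from (i) and (ii) for $S=\{z\}$, since
$CM^{-1/48}<1$. Here and in later sections we use
\[
 \sigma_n=(N\kappa_n)^{-1/2},\qquad \gamma_n=\sigma_n(\eta/\kappa_n)^{1/2}.
\]
For $n<n_*$ we have $\gamma_n\le\sigma_n\le\sqrt\eta$. Comparison with
integrals gives
\begin{equation}\label{eq:sums}
 \sum_{n<n_*}\gamma_n^2\le1,\qquad\sum_{n<n_*}\gamma_n\sigma_n\le2,\qquad
 \sum_{n<n_*}\sigma_n^4\le\eta .
\end{equation}
All one-step variables below are defined for $n<T$ and set to zero
afterwards. The number of words and of sets $J$ is bounded.

\emph{The increment.}
Insert \eqref{eq:schur} in each factor, and let $J$ be the set of
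positions where the rank-one term is chosen. Then
\begin{equation}\label{eq:increment}
 N(W_{n+1}-W_n)(\bz)=\sum_{J\ne\emptyset}\ \prod_{j\in J}\frac1{\zeta_j(1-\phi_j)}\prod_IZ_I .
\end{equation}
Here $\phi_j$ is $\phi_n(z_j)$, conjugated for even $j$. It is centered,
and $\|\phi_j\|_{(4)}\le C\sigma_n$.

Let $A_I$ be the product of the $l_I$ resolvents and adjoints along $I$,
taken at time $n$. For an odd arc, $Z_I$ is $x^*A_Iy$ or $y^*A_Ix$. For
an even arc, $Z_I-\one_{\{l_I=2\}}$ is $x^*A_Ix$ if $I$ starts at an odd
position, and $y^*A_Iy$ otherwise. In the even case
$\E_nZ_I=W_n(\bz_I)$.

Put $e_I=\frac12(l_I/P-1)_+$. Separate the mean from the fluctuation by
writing
\[
 (\kappa_n\sqrt\eta)^{l_I-1}Z_I=M^{e_I}(a_I+b_I),\qquad \E_nb_I=0,
\]
with $a_I$ measurable with respect to $\mathcal F_n$. H\"older's
inequality for Schatten norms, \eqref{eq:apriori} and \eqref{eq:forms}
give
\[
 \begin{array}{lll}
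 a_I=0,&\|b_I\|_{(4)}\le C\gamma_n&\text{for odd arcs},\\[2pt]
 |a_I|\le C\sqrt\eta,&\|b_I\|_{(2)}\le C\gamma_n&\text{for even arcs}.
 \end{array}
\]
Because $\sum_I(l_I-1)\le2P$, at most two arcs have $l_I>P$, and
$\sum_Ie_I\le\frac12+\frac1{2P}\le\frac23$. For $p=1$ this sum is zero.

The parity of the elements of $J$ changes equally often in the two
directions around the cycle. We can therefore pair each quadratic form
in $x$ with one in $y$. The members of a pair are conditionally
independent. Their normalized product thus has mean $O(\eta)$ and
variance $O(\eta\gamma_n^2)$. Treating a pair as a single factor, write
$\prod_I(a_I+b_I)=\prod_\iota(a_\iota+b_\iota)$, where now
$|a_\iota|\le C\eta$ and $\E_nb_\iota=0$.

\emph{Summing the noise.}
Set
\[
 \Sigma_n=\frac{\sigma_n}{\gamma_n}\sum_\iota|b_\iota|^2+\frac{\gamma_n}{\sigma_n}\sum_j|\phi_j|^2 .
\]
The terms from odd arcs and from the $\phi_j$ have conditional $L^2$
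norm $O(\gamma_n\sigma_n)$. The terms from pairs have conditional mean
$O(\eta\gamma_n\sigma_n)$. So $\sum_n\E_n\Sigma_n\le C$. Apply
Chebyshev's inequality to the compensated sum of the first kind of term,
and Markov's inequality to the second kind and to $\sum_n|\phi_j|^4$. By
\eqref{eq:sums}, outside probability $C\eta$,
\begin{equation}\label{eq:good}
 \sum_n\Sigma_n\le C,\qquad\max_{n,j}|\phi_j|\le\tfrac12 .
\end{equation}
On this event the resolvents exist through time $T$, and
$|b_\iota|\le C$. Hence
\[
 \prod_{j\in J}(1-\phi_j)^{-1}\prod_\iota(a_\iota+b_\iota)=\prod_\iota a_\iota+\mu_n+O(\Sigma_n),
\]
where
\[
 \mu_n=\sum_\iota b_\iota\prod_{\iota'\ne\iota}a_{\iota'}+\sum_{j\in J}\phi_j\prod_\iota a_\iota .
\]
Indeed, the remainder consists of terms of size $|b|^2$, $|b||\phi|$ and
$\eta|\phi|^2$, and $\eta\le C\gamma_n/\sigma_n$.

The $\mu_n$ are martingale differences, and $|\mu_n|^2\le C\Sigma_n$ on
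every sample. Apply Lemma~\ref{lem:mart}(a) with $L=M^{3/5}$ if $p=1$,
and with $L=M^{5/16}$ if $p\ge2$. In the first case the exceptional
probability is $Ce^{-cM^{6/5}}\le\eta$. The products $\prod_\iota a_\iota$
vanish unless $J$ is alternating, and in \eqref{eq:increment} they add up
to $\mathcal P_{\bz}(W_n)$. Let a hat denote multiplication by
$\kappa_n^{2p}\eta^{p-2}$. We have shown that
$W_{n+1}-W_n=N^{-1}\mathcal P_{\bz}(W_n)+\rho_n$, where, with the stated
probabilities,
\begin{equation}\label{eq:noise}
 \max_{k\le T}\Bigl|\sum_{n<k}\hat\rho_n\Bigr|\le
 \begin{cases}CM^{-1+3/5}=CM^{-2/5},&p=1,\\
 CM^{-1+2/3+5/16}=CM^{-1/48},&p\ge2.\end{cases}
\end{equation}

\emph{Stability.}
Put $\Delta_n=W_n-m_{n/N}$ and abbreviate $h_{n/N}$ to $h_n$. Define
$f_n$ by
\[
 \Delta_{n+1}=\frac{h_n}{h_{n+1}}\Delta_n+\rho_n+f_n .
\]
We have
$h_n/h_{n+1}=1+N^{-1}\sum_j(\zeta_j\zeta_{j+1}-n/N)^{-1}+O(\sigma_n^4)$.
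The sum here is the derivative of $\mathcal P_{\bz}$ at $m_{n/N}$ with
respect to the word $\bz$ itself. The error $O(\sigma_n^4|\Delta_n|)$ and
the Euler error $O(N^{-2}\kappa_n^{-3p})$ of Lemma~\ref{lem:ode}
contribute $O(\gamma_n^2/M)$ to $\hat f_n$.

For $p=1$, the rest of $f_n$ is $\Delta_n^2/(N\zeta_1\zeta_2)$, which
contributes $O(\gamma_n^2|\hat\Delta_n|^2)$. For $p\ge2$, telescope the
products in $\mathcal P_{\bz}(W_n)-\mathcal P_{\bz}(m_{n/N})$ and multiply
each arc by $(\kappa_n\sqrt\eta)^{l_I-1}$. Every remaining term has one
factor $\eta^{3/2}\kappa_n^{-1}\hat\Delta_n(\bz_I)$ of order less than
$p$. The other factors are $O(\sqrt\eta)$ if $l_I=2$, and
$O(\eta^{3/2}/\kappa_n)$ if $l_I\ge4$. Either one of them has $l_I\ge4$,
or there are at least three of them. Their product is therefore
$O(\eta^{3/2}/\kappa_n)$. Since $\eta^3/(M\kappa_n^2)=\gamma_n^2$,
\[
 |\hat f_n|\le C\gamma_n^2\times
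 \begin{cases}M^{-1}+|\hat\Delta_n|^2,&p=1,\\
 M^{-1}+\max_{\text{order}(\bz')<p}|\hat\Delta_n(\bz')|,&p\ge2.\end{cases}
\]

As $\Delta_0=0$, we have
\[
 \hat\Delta_k=\sum_{n<k}\frac{h_{n+1}\kappa_k^{2p}}{h_k\kappa_n^{2p}}\,(\hat\rho_n+\hat f_n).
\]
The coefficient is a product of $2p$ factors. Each has modulus at most
one by \eqref{eq:propagator} and is affine in the monotone sequence
$1/\kappa_n$. So the coefficient has total variation at most $4p$ in $n$.
Summation by parts bounds $|\hat\Delta_k|$ by a constant times
\eqref{eq:noise}, plus $\sum_{n<k}|\hat f_n|$. Recall that
$\sum\gamma_n^2\le1$. Induction on $k$ now proves (i), and induction on
$p$ proves (ii).
\end{proof}

\begin{corollary}\label{cor:identify}
Let $\mathsf r(z)=(z-\mathsf c)^{-1}$. For every word,
\[
 m_1(\bz)=\one_{\{p=1\}}+\tau[\mathsf r(z_1)\mathsf r(z_2)^*\cdots\mathsf r(z_{2p})^*].
\]
\end{corollary}

\begin{proof}
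Take Ginibre matrices and a fixed word with $3<|z_j|<4$.
Proposition~\ref{prop:traces}, with $\eta=1/\log N$ and $n_*=N$, shows
that $W_N(\bz)\to m_1(\bz)$ in probability. These matrices converge in
$*$-moments to $\mathsf c$ \cite{Voi}, and their norm tends to two. The
Neumann series therefore identifies the limit with the right side. Both
sides are holomorphic in $(\zeta_j)$ on the connected set
$\{|\zeta_j|>1\}$, so they agree there.
\end{proof}

\section{Separated shifts}\label{sec:separated}

For two shifts, put
\[
 B_n=R_n(z)R_n(w)^*,\qquad\kappa_n=\min(\kappa_n(z),\kappa_n(w)).
\]
When $z=w$, the quantity $\|B_n\|_{\HS}^2$ grows like $N\kappa_n^{-4}$.
For separated shifts it grows more slowly, but the additive error in
Proposition~\ref{prop:traces} is too large to show this. We need a
multiplicative estimate. It is governed by
$\beta_n=(\|R_n(z)\|+\|R_n(w)\|)/N$ and
\[
 a_n=\sigma_n\beta_n+\frac{|t_n(z,w)|}N+\frac1N\sum_{z'\in\{z,w\}}
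 \Bigl(\frac{t_n(z',z')}{|z'|^2}-\frac1{\kappa_n}\Bigr)_+ .
\]

\begin{lemma}\label{lem:growth}
Fix $C_0$. Let $k_0\le k_1\le N$ with $\kappa_{k_1}\ge N^{-1/2}$, let
$V\ge1$, and let $T$ be a stopping time. Assume that, surely,
\begin{enumerate}
\item[(a)] the resolvents exist and
$t_n(z,z),t_n(w,w)\le C_0/\kappa_n$, whenever $k_0\le n\le k_1$ and $n<T$;
\item[(b)] $\sum_{k_0\le n<T\wedge k_1}a_n\le V$;
\item[(c)] $\|B_{k_0}\|_{\HS}^2\le C_0N\kappa_{k_0}^{-4}$ if $T>k_0$.
\end{enumerate}
Let $L>0$. Outside probability
$C(\kappa_{k_0}/\kappa_{k_1})^{3/2}\kappa_{k_1}+Ce^{-cL^2/V}$,
\[
 \|B_k\|_{\HS}^2\le e^{CV+L}N\kappa_k^{-4}\Bigl(\frac{\kappa_k}{\kappa_{k_0}}\Bigr)^{7/5}
 \qquad(k_0\le k\le k_1,\ k<T).
\]
\end{lemma}

\begin{proof}
Let $k_0\le n<T\wedge k_1$, and write $B=B_n$ and $b=\|B\|_{\HS}$. Put
\[
 \Theta_n=N\kappa_n^{-5/2}\kappa_{k_0}^{-3/2},\qquad Y_n=b^2+\Theta_n,\qquad
 \varrho_n=\sigma_n^4+\kappa_n^{-4}/\Theta_n .
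\]
Then $\sum_n\varrho_n\le\varrho:=3(\kappa_{k_0}/\kappa_{k_1})^{3/2}\kappa_{k_1}$.
By (a), $\beta_n\le C\sigma_n$ and $b\le CN/\kappa_n$. The variable
$\Phi=|\phi_n(z)|+|\phi_n(w)|$ has $\|\Phi\|_{(4)}\le C\sigma_n$. So,
outside probability $C\varrho$, it is at most $1/100$ at every step.

With $g_z=1/(z(1-\phi_n(z)))$, formula \eqref{eq:schur} gives
$B_{n+1}=B\oplus0+g_zE_1+\bar g_wE_2+g_z\bar g_wE_3$, where
\[
 E_1=u_z\,(x^*B,\,0),\qquad E_2=\binom{Bx}0u_w^*,\qquad E_3=(1+x^*Bx)\,u_zu_w^* .
\]
The inner products $\ell_i=\tr[(B\oplus0)^*E_i]$ are
\begin{gather*}
 \ell_1=x^*BB^*R_n(z)y,\qquad\ell_2=y^*R_n(w)^*B^*Bx,\\
 \ell_3=(1+x^*Bx)\;y^*R_n(w)^*B^*R_n(z)y .
\end{gather*}
Also $\tr E_1^*E_2=(y^*R_n(z)^*Bx)(y^*R_n(w)^*B^*x)$. The independence of
$x$ and $y$, together with \eqref{eq:forms}, gives
\begin{align*}
 \|\ell_1\|_{(4)}+\|\ell_2\|_{(4)}&\le C\beta_nb^2,&
 \|\tr E_1^*E_2\|_{(2)}&\le C\beta_n^2b^2,\\
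 \E_n\ell_3&=t_n(z,w)b^2/N,&
 \|\ell_3\|_{(2)}&\le C(\sigma_n^2b^2+\kappa_n^{-2}b),\\
 \E_n\|E_1\|_{\HS}^2&=t_n(z,z)b^2/N,&
 \bigl\|\|E_1\|_{\HS}^2\bigr\|_{(2)}&\le C\sigma_n^2b^2 .
\end{align*}
The last line holds for $E_2$ with $w$ in place of $z$, and
$\E_n\|E_3\|_{\HS}^2\le C\kappa_n^{-4}$.

Suppose that $\Phi\le1/100$. Using
$\|E+E'\|_{\HS}^2\le\frac98\|E\|_{\HS}^2+9\|E'\|_{\HS}^2$, we obtain
\begin{align*}
 \|B_{n+1}\|_{\HS}^2-b^2\le{}&2\Re\Bigl(\frac{\ell_1}z+\frac{\ell_2}{\bar w}+\frac{\ell_3}{z\bar w}\Bigr)
 +\frac54\Bigl(\frac{\|E_1\|_{\HS}^2}{|z|^2}+\frac{\|E_2\|_{\HS}^2}{|w|^2}\Bigr)\\
 &+C\Phi(|\ell_1|+|\ell_2|+|\ell_3|)+C|\tr E_1^*E_2|+C\|E_3\|_{\HS}^2 .
\end{align*}
Moreover $\Theta_{n+1}-\Theta_n=(\frac52\sigma_n^2+O(\sigma_n^4))\Theta_n$.
Bound $C\Phi|\ell_3|/Y_n$ by $\theta\Phi^2+C_\theta|\ell_3/Y_n|^2$, where
the constant $\theta$ is so small that $\theta\E_n\Phi^2\le\sigma_n^2/10$.
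It follows that
\[
 \log(Y_{n+1}/Y_n)\le Y_{n+1}/Y_n-1\le\mu_n+e_n+Z_n,
\]
where
\[
 \mu_n=\frac2{Y_n}\Re\Bigl(\frac{\ell_1}z+\frac{\ell_2}{\bar w}\Bigr),\qquad
 e_n=C\frac{\|E_3\|_{\HS}^2}{Y_n}+C\frac{|\ell_3|^2}{Y_n^2},
\]
and $Z_n$ collects the other terms. The estimates above give
\begin{gather*}
 \E_n\mu_n=0,\qquad\|\mu_n\|_{(4)}\le C\beta_n,\qquad \E_ne_n+\E_nZ_n^2\le C\varrho_n,\\
 \E_nZ_n\le\tfrac{13}5\sigma_n^2+Ca_n+C\sigma_n^4 .
\end{gather*}
Use Lemma~\ref{lem:mart}(b) for $\mu_n$, noting that
$\beta_n^2\le Ca_n$. Use Markov's inequality for $\sum e_n$, and Doob's
inequality for $\sum(Z_n-\E_nZ_n)$. Since
$\sigma_n^2\le\log(\kappa_n/\kappa_{n+1})$, outside the stated
probability,
\[
 Y_k\le e^{CV+L}\,Y_{k_0}(\kappa_{k_0}/\kappa_k)^{13/5}.
\]
By (c), $Y_{k_0}\le CN\kappa_{k_0}^{-4}$.
\end{proof}

To apply the lemma, let $T(z,w)$ be the minimum of $T(z)$, $T(w)$ and the
first $n$ with $|t_n(z,w)-m_{n/N}(z,w)|>\eta\kappa_n^{-2}$. Suppose that
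$\kappa_{n_*}\ge\eta$. Proposition~\ref{prop:traces}(i) gives
\begin{equation}\label{eq:pair-stop}
 \Prob\bigl(T(z,w)\le n_*<T(z)\wedge T(w)\bigr)\le C\eta .
\end{equation}
For $T=T(z,w)$ and $k_1\le n_*$, conditions (a) and (c) follow from
\eqref{eq:apriori}. Its case $l=2$ also gives
$\beta_n\le CN^{-3/4}/\kappa_n\le C\gamma_n$. If
$\kappa_{k_0}\le|\Im(z\bar w)|$, then $|m_s(z,w)|\le C/\kappa_{k_0}$, so
that $a_n\le C\gamma_n\sigma_n+C/(N\kappa_{k_0})$. At most
$N\kappa_{k_0}$ steps follow $k_0$. Therefore
\begin{equation}\label{eq:budget}
 \sum_{k_0\le n<T(z,w)\wedge n_*}a_n\le C\qquad\text{if }\kappa_{k_0}\le|\Im(z\bar w)| .
\end{equation}

\begin{corollary}\label{cor:overlap}
Fix $A\ge1$, let $\delta_c\le\delta\le2\bar\delta_N$, and take
$\eta=\delta$. Put $z_\omega=1+\delta+i\omega$ and
$\mathcal G=\{\omega:T(z_\omega)=\infty\}$. For
$|\omega|,|\omega'|\le A\sqrt\delta$,
\[
 \E\Bigl[\frac{\delta^4}N\|R_N(z_\omega)R_N(z_{\omega'})^*\|_{\HS}^2\,\one_{\{\omega,\omega'\in\mathcal G\}}\Bigr]
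 \le C\Bigl(1+\frac{|\omega-\omega'|}\delta\Bigr)^{-5/4}+C\delta^{9/16}.
\]
\end{corollary}

\begin{proof}
Call the random variable $Z$. By \eqref{eq:apriori}, $Z\le C$. Here
$2\delta\le\kappa_N\le C\delta$ and
$|\Im(z_\omega\bar z_{\omega'})|\ge|\omega-\omega'|$. Put
$\chi_1=|\omega-\omega'|/\kappa_N\le C\delta^{-1/2}$. We may assume that
$\chi_1\ge2$.

For $2\le\chi\le\chi_1$, choose $k_0$ with
$\kappa_{k_0}/\kappa_N\in[\chi/2,\chi]$. Apply Lemma~\ref{lem:growth} with
$k_1=N$ and $L=\frac3{20}\log\chi$. By \eqref{eq:pair-stop} and
\eqref{eq:budget},
\[
 \Prob(Z>C\chi^{-5/4})\le C\chi^{3/2}\delta+Ce^{-c\log^2\chi}\le C\chi^{3/2}\delta+C\chi^{-4}.
\]
If $\chi_1\le\delta^{-1/4}$, the choice $\chi=\chi_1$ gives
$\E Z\le C\chi_1^{-5/4}+C\delta^{5/8}$. Otherwise use the two levels
$\chi=\chi_1$ and $\chi=\delta^{-1/4}$. They give
$\E Z\le C\chi_1^{-5/4}+C\delta^{5/16}\delta^{1/4}+C\delta^{5/8}$.
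\end{proof}

\section{Energy near the threshold}\label{sec:energy}

In this section $P=3$ and
\[
 \eta=N^{-1/2}\log^2N,\qquad M=\log^4N,\qquad
 \cL=\exp(\log^{3/5}N),\qquad\kappa_c=2\delta_c .
\]
Thus $N\kappa_c^2=\frac12\log N$, and every exceptional probability in
Proposition~\ref{prop:traces} is $O(\eta)$. Write
$\kappa(z)=|z|^2-1$. Real matrices behave differently near the real
axis, so we single out the set
\[
 \mathcal N=\{z:\kappa(z)<\eta,\ |\Im z|\le\cL^3N^{-1/2}\}.
\]

\subsection{A single shift}

\begin{proposition}\label{prop:single}
Fix $0<\varepsilon\le1$. Suppose that $\Re z\ge1/2$ and
$\kappa(z)\ge(1+\varepsilon)\kappa_c$. Call $z$ \emph{regular} if, for
every $n\le N$,
\begin{equation}\label{eq:regular}
 R_n(z)\text{ exists and }\ \frac1N\|R_n(z)\|_{\HS}^2\le\frac8{\varepsilon\,\kappa_n(z)} .
\end{equation}
Then
\[
 \Prob(z\text{ is not regular})\le
 \begin{cases}N^{-1/4-\varepsilon/8},&z\notin\mathcal N,\\
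 \exp(-c\log^{5/8}N),&z\in\mathcal N.\end{cases}
\]
\end{proposition}

\begin{proof}
If $\kappa(z)\ge\eta$, use Proposition~\ref{prop:traces}(iii) and
\eqref{eq:apriori}. If $z\in\mathcal N$, use them with $\kappa_c$ in place
of $\eta$. It remains to consider $\kappa(z)<\eta$ and
$|\Im z|>\cL^3N^{-1/2}$.

Write $\kappa_n=\kappa_n(z)$ and $R_n=R_n(z)$. Let $n_0$ be the last $n$
with $\kappa_n\ge\eta$. Then $\kappa_{n_0}\le2\eta$ and
$N-n_0\le2\sqrt N\log^2N$. Let $T'$ be the first $n$ at which
\eqref{eq:regular} fails. Outside probability $C\eta$ we have
$T(z)>n_0$, and hence $T'>n_0$.

\emph{Removing the real structure.}
Suppose that the entries are real. Then $R_n(\bar z)^*=R_n^\T$. Apply
Lemma~\ref{lem:growth} with $w=\bar z$, $k_1=N$ and
$\kappa_{k_0}\in[\frac12,1]\cdot\cL^3N^{-1/2}$, so that
$\kappa_{k_0}\le|\Im z^2|$. Stop at $T(z,\bar z)$ if this time is at most
$n_0$, and at $T'$ otherwise. Before $n_0$ we have \eqref{eq:budget}.
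For $n_0\le n<T'$, \eqref{eq:regular} gives $a_n\le C\sigma_n^2$. We may
therefore take $V=C\log\log N$.

Choose $L=\log\cL$, so that $L^2/V\gg\log N$. For $n\ge n_0$, the bound
of the lemma is at most $(\log N)^C\cL^{1-21/5}N^3$. Hence, outside
probability $N^{-1/2+o(1)}$,
\begin{equation}\label{eq:pseudo}
 \|R_nR_n^\T\|\le N^{3/2}/\cL
\end{equation}
for all $n_0\le n<T'$. Let $T''$ be the first $n\ge n_0$ at which
\eqref{eq:regular} or \eqref{eq:pseudo} fails. In the complex case, omit
\eqref{eq:pseudo} from this definition. In both cases $T''=T'$ outside
probability $N^{-1/2+o(1)}$.

\emph{The test function.}
Let $g\in\mathbb C^N$ be a standard complex Gaussian vector independent
of $X_N$, and let $g^{[n]}$ be its first $n$ coordinates. Put
\[
 r_n=1+N^{-1}\|R_ng^{[n]}\|^2,
\]
with $r_n=\infty$ if $R_n$ does not exist. Let $\lambda=N\kappa_c$,
$\kappa'=(1+\varepsilon/2)\kappa_c$ and $\vartheta(a)=(1+e^{-a})^{-1}$.
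For $n\ge n_0$ define
\[
 F_n(r)=\frac1N+\vartheta\Bigl(\lambda\Bigl(\kappa_n-\kappa'-\frac1r\Bigr)\Bigr),\qquad
 \Psi_n=\E_gF_n(r_n).
\]
The function $F_n$ is increasing and bounded by two. With
$\ell=\log^3N$,
\begin{equation}\label{eq:F-derivatives}
 |r^iF_n^{(i)}(r)|\le\ell^iF_n(r),\qquad i=1,2,3 .
\end{equation}
Indeed, the left side is at most $C(1+\lambda/r)^i\vartheta$. If
$1/r\le4\eta$, then $\lambda/r\le4\log^{5/2}N$. If $1/r>4\eta$, then
$\vartheta\le e^{-\lambda/(2r)}$, and the left side is less than $1/N$.

\emph{One step.}
Let $n_0\le n<T''\wedge N$, and condition on $\mathcal F_n$ and
$g^{[n]}$. Write $R=R_n$, $r=r_n$, $t=t_n(z,z)$, $\psi=Rg^{[n]}$ and
$F=F_{n+1}$. By \eqref{eq:schur},
\[
 \frac{r_{n+1}}r-1=2\Re\frac\alpha{1-\phi}+\frac\varpi{|1-\phi|^2},
\]
where
\[
 \alpha=\frac{(x^*\psi+g_{n+1})\,\psi^*Ry}{zNr},\qquad
 \varpi=\frac{|x^*\psi+g_{n+1}|^2\|u_z\|^2}{|z|^2Nr}.
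\]
By \eqref{eq:regular}, the variable
$\mathfrak s=|\alpha|+|\phi|+\sqrt\varpi$ has conditional $L^4$ norm at
most $C\sigma_n\le CN^{-1/4}$. With $F$ and its derivatives evaluated at
$r$, we claim that
\begin{align*}
 F(r_{n+1})\le{}&F+rF'\,\bigl(2\Re\alpha+2\Re(\alpha\phi)+\varpi\bigr)
 +r^2F''\,\bigl(|\alpha|^2+\Re(\alpha^2)\bigr)\\
 &+C\ell^3\mathfrak s^3F+2\ell^4\mathfrak s^4 .
\end{align*}
For $\ell\mathfrak s\le1$, this is Taylor's formula with
\eqref{eq:F-derivatives}. For $\ell\mathfrak s>1$, the last term exceeds
the left side, and the cubic term dominates the two derivative terms.

Now average over $x,y,d$ and $g_{n+1}$. With
$\Gamma=N^{-2}\|R^*\psi\|^2$,
\[
 \E\alpha=0,\qquad\E\varpi=\frac t{N|z|^2},\qquad\E|\alpha|^2=\frac\Gamma{N|z|^2r}.
\]
In the complex case $\E(\alpha\phi)=\E\alpha^2=0$, because
$\E yy^\T=0$. In the real case,
\[
 \E(\alpha\phi)=\frac{\psi^*RR^\T\psi}{z^2N^3r},\qquad
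 \E\alpha^2=\frac{(\psi^\T\psi)(\psi^*RR^\T\bar\psi)}{z^2N^4r^2}.
\]
Both have modulus at most $\|RR^\T\|/N^2\le N^{-1/2}/\cL$. The average of
$F(r_{n+1})$ is therefore at most
\begin{equation}\label{eq:generator}
 \Bigl(1+\frac{C\ell^2}{\sqrt N\cL}\Bigr)F+\frac{t\,rF'+\Gamma\,rF''}{N|z|^2}+\frac{C\ell^4}N .
\end{equation}

Next average over $g^{[n]}$. Let $a_j$ be the eigenvalues of $R^*R/N$.
In an eigenbasis, $r=1+\sum a_je_j$ and $\Gamma=\sum a_j^2e_j$, where the
$e_j$ are independent exponential variables of mean one. Also
$t=1+\sum a_j$. Integration by parts in each $e_j$ gives
$\E_g[(r-t)G(r)]=\E_g[\Gamma G'(r)]$. For $G=rF'$ this becomes
\begin{equation}\label{eq:ibp}
 \E_g[t\,rF'+\Gamma\,rF'']=\E_g[r^2F'-\Gamma F']\le\E_g[r^2F'].
\end{equation}
The operator $r^2\partial_r$ translates $-1/r$, and
$\kappa_n=\kappa_{n+1}+1/N$. Consequently
\[
 F_{n+1}+N^{-1}r^2F_{n+1}'\le(1+C\lambda^2/N^2)F_n .
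\]
Since $|z|>1$, $F'\ge0$ and $F_{n+1}\le F_n$, \eqref{eq:generator} and
\eqref{eq:ibp} give
\[
 \E_n\Psi_{n+1}\le\Bigl(1+\frac{C\ell^2}{\sqrt N\cL}\Bigr)\Psi_n+\frac{C\ell^4}N .
\]
There are at most $2\sqrt N\log^2N$ steps, so
\begin{equation}\label{eq:super}
 \E_{n_0}\Psi_{T''\wedge N}\le2\Psi_{n_0}+N^{-1/2+o(1)}.
\end{equation}

\emph{The initial value.}
Take $t$, $r$ and $a_j$ at time $n_0$, and put $k=\kappa_{n_0}$ and
$\theta=\lambda k^2$. By Proposition~\ref{prop:traces}, \eqref{eq:m12} and
the case $l=3$ of \eqref{eq:apriori}, outside probability $C\eta$,
\begin{gather*}
 \theta(t-1/k)\le\lambda k\,\kappa(z)+C\lambda\eta M^{-2/5}=O(\log^{9/10}N),\\
 \theta\max_ja_j\le C\frac{\kappa_c}\eta M^{1/3}=O(\log^{-1/6}N),\qquad
 \theta^2\sum_ja_j^2=(1+o(1))\frac{\lambda^2}N .
\end{gather*}
We have $\vartheta(a)\le e^a$ and $k-1/r\le k^2(r-1/k)$. Thus
\[
 \Psi_{n_0}\le\frac1N+e^{-\lambda\kappa'+\theta(t-1/k)}\prod_j\frac{e^{-\theta a_j}}{1-\theta a_j}
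 \le\frac1N+\exp\Bigl(-\lambda\kappa'+\frac{\lambda^2}{2N}+o(\log N)\Bigr).
\]
Here $\lambda\kappa'=(\frac12+\frac\varepsilon4)\log N$ and
$\lambda^2/(2N)=\frac14\log N$. So
$\Psi_{n_0}\le N^{-1/4-\varepsilon/4+o(1)}$.

\emph{The value at a failure.}
Suppose that \eqref{eq:regular} fails at a time $n\ge n_0$. If $R_n$ does
not exist, then $\Psi_n\ge1/2$. Otherwise
$\E_g(r_n-1)>8/(\varepsilon\kappa_n)$ and
$\E_g(r_n-1)^2\le2(\E_g(r_n-1))^2$. By the Paley--Zygmund inequality,
$1/r_n\le\varepsilon\kappa_n/4$ with $g$-probability at least $1/8$.
Because $(1-\varepsilon/4)\kappa_n\ge\kappa'$, we get $\Psi_n\ge1/16$.
Markov's inequality and \eqref{eq:super} now bound the probability that
$z$ is not regular by $N^{-1/4-\varepsilon/4+o(1)}$.
\end{proof}

\subsection{From a grid to the half-plane}

Proposition~\ref{prop:single} permits a union bound over only slightly
more than $N^{1/4}$ shifts. So coarse a grid is beyond the reach of the
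Neumann series. We interpolate the determinant and the adjugate instead.

\begin{proof}[Proof of Theorem~\ref{thm:resolvent}]
Lata\l a's inequality \cite{Latala} states that a matrix with independent
centered entries $X_{ij}$ satisfies
\[
 \E\|X\|\le C\Bigl(\max_i\bigl(\textstyle\sum_j\E|X_{ij}|^2\bigr)^{1/2}
 +\max_j\bigl(\sum_i\E|X_{ij}|^2\bigr)^{1/2}+\bigl(\sum_{i,j}\E|X_{ij}|^4\bigr)^{1/4}\Bigr).
\]
So $\|X_N\|\le K_0/4$ outside probability $C(K_4)/K_0$. On that event
$\|(z-X_N)^{-1}\|\le2/|z|$ for $|z|\ge K_0/2$, which implies the claim
for these $z$. As $K_0$ is arbitrary, it suffices to treat, for each
fixed $K_0$, the set
\[
 \mathcal H=\{\Re z\ge1+(1+\varepsilon)\delta_c,\ |z|\le K_0/2\}.
\]
On this set $\kappa(z)\ge(1+\varepsilon)\kappa_c$.

\emph{The grid.}
Write $\mathbb D(z,\rho)$ for a closed disk, and put
$\rho(z)=c_1\kappa(z)$. Choose $c_1>0$ so small that, for
$z\in\mathcal H$, every $w\in\mathbb D(z,2\rho(z))$ has $\Re w\ge1/2$,
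$|w|\le K_0$ and $|\kappa(w)/\kappa(z)-1|\le\varepsilon/4$.
Proposition~\ref{prop:single} applies to such $w$ with $\varepsilon/2$ in
place of $\varepsilon$. Regularity will refer to this value.

Take a maximal family of points $z_i\in\mathcal H$ for which the disks
$\mathbb D(z_i,\rho_i/8)$ are disjoint, where $\rho_i=\rho(z_i)$. The
disks $\mathbb D(z_i,\rho_i/2)$ cover $\mathcal H$. The part of
$\mathcal H$ where $k\le\kappa\le2k$ lies in a rectangle with sides
$O(k)$ and $O(\sqrt k)$, so it contains $O(k^{-1/2})$ centers. In all
there are $O(N^{1/4})$ centers. At most $C\cL^6$ of the disks
$\mathbb D(z_i,\rho_i)$ meet $\mathcal N$.

Let $\Lambda_i\ni z_i$ be a $\rho_i\cL^{-3}$-net of
$\mathbb D(z_i,\rho_i)$ with $O(\cL^6)$ points. Since $5/8>3/5$, the
probability that some net point is not regular is at most
\[
 C\cL^6N^{-\varepsilon/16}+C\cL^{12}\exp(-c\log^{5/8}N)=o(1).
\]

\emph{The determinant on the grid.}
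Let $D(z)=\det(1-X_N/z)$. We claim that, with probability tending to
one,
\begin{equation}\label{eq:det}
 |D(z_i)|\ge N^{-C},\qquad\cL^{-1}\le|D(w)/D(z_i)|\le\cL
 \qquad\text{for all $i$ and $w\in\Lambda_i$.}
\end{equation}
Fix $z=z_i$ and $w\in\Lambda_i$. Put
$\kappa_n=\min(\kappa_n(z),\kappa_n(w))$, and let $n_0\le N$ be the last
$n$ with $\kappa_n\ge\eta$. Stop at $T(z,w)$ if this time is at most
$n_0$, which has probability $O(\eta)$. Otherwise stop when the
regularity bound first fails at $z$ or $w$. Before stopping,
\[
 \E_n|\phi_n(z)-\phi_n(w)|^2=\frac1N\Bigl(\frac{t_n(z,z)}{|z|^2}+\frac{t_n(w,w)}{|w|^2}
 -2\Re\frac{t_n(z,w)}{z\bar w}\Bigr).
\]
By \eqref{eq:m12}, this is at most $C(\eta+|z-w|)/(N\kappa_n^2)$ for
$n<n_0$. For $n\ge n_0$ it is at most $C\sigma_n^2$. Its sum over $n$ is
therefore at most $C\log\log N$. The conditional variances of $\phi_n(z)$
and $\phi_n(w)$ sum to at most $C\log N$, and their fourth moments to at
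most $CN^{-1/2}$.

By Lemma~\ref{lem:mart}(b) and Markov's inequality, the following hold
outside probability $N^{-1/2+o(1)}$. All $|\phi_n|$ are at most $1/2$,
the three sums of squares are at most twice these bounds, and
\[
 \Bigl|\sum_n\phi_n(z)\Bigr|\le C\log N,\qquad
 \Bigl|\sum_n(\phi_n(z)-\phi_n(w))\Bigr|\le\tfrac12\log\cL .
\]
If no stopping occurs, $D=\prod_{n<N}(1-\phi_n)$ at both points. For
$|a|,|b|\le1/2$,
\[
 |\log(1-a)-\log(1-b)+a-b|\le2|a-b|(|a|+|b|).
\]
The case $b=0$ gives the first part of \eqref{eq:det}. For the second,
the Cauchy--Schwarz inequality bounds the sum of these errors by
$C\sqrt{\log N\log\log N}=o(\log\cL)$. A union bound over the
$N^{1/4+o(1)}$ pairs proves \eqref{eq:det}.

\emph{Interpolation.}
The coefficient of $z^{-k}$ in $D$ is a signed sum of $N!/(N-k)!$
distinct multilinear monomials of degree $k$ in the entries. These are
orthogonal, so its second moment is at most one. The matrix
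$G(z)=D(z)R_N(z)$ is also a polynomial in $1/z$, with
$G_{ji}=-\partial D/\partial(X_N)_{ij}$. The coefficients of its entries
thus have second moment at most $N$. By Markov's inequality, with
probability tending to one,
\[
 |D(z)|+\|G(z)\|_{\HS}\le N^4\qquad(|z|\ge1).
\]

Let $f$ be $D$ or $G$, and put $k=\lceil\log^2N\rceil$. On
$\mathbb D(z_i,\rho_i)$, the function $f$ is within $N^42^{-k}$ of its
Taylor polynomial of degree $k$ at $z_i$. By Bernstein's inequality, the
Lipschitz constant of that polynomial on the disk is at most $k/\rho_i$
times its supremum. Hence
\[
 \sup_{\mathbb D(z_i,\rho_i)}\|f\|_{\HS}\le2\max_{\Lambda_i}\|f\|_{\HS}+3N^42^{-k}.
\]
By \eqref{eq:det} and regularity, on this disk
\[
 |D|\le C\cL|D(z_i)|,\qquad\|G\|_{\HS}\le C\cL|D(z_i)|\sqrt{N/\kappa(z_i)} .
\]
Let $z\in\mathbb D(z_i,\rho_i/2)$, and let $w$ be a nearest point of
$\Lambda_i$. Cauchy's estimate and \eqref{eq:det} give
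\[
 |D(z)-D(w)|\le\frac C\cL|D(w)|,\qquad
 \|G(z)-G(w)\|_{\HS}\le\frac C\cL|D(w)|\sqrt{N/\kappa(w)} .
\]
Therefore $D(z)\ne0$, and
$N^{-1}\|R_N(z)\|_{\HS}^2\le(16/\varepsilon+o(1))/\kappa(z)$.
\end{proof}

\section{From resolvents to the stationary spectrum}\label{sec:transfer}

We need two trace inequalities. They hold for matrices and in any finite
von Neumann algebra. If $\varphi$ is Lipschitz and $0\le Q'\le Q$, then
\begin{equation}\label{eq:lip}
 |\tau\varphi(Q)-\tau\varphi(Q')|\le\operatorname{Lip}(\varphi)\,\tau(Q-Q').
\end{equation}
This is monotonicity of the trace for the increasing functions
$\operatorname{Lip}(\varphi)x\pm\varphi(x)$. The second is a consequence
of Rotfel'd's inequality, whose short proof we include.

\begin{lemma}\label{lem:blocks}
Let $Q_j\ge0$ be finitely many operators, and let
$\varphi\in C^2[0,\infty)$ be real with $\varphi(0)=0$. Then
\[
 \Bigl|\tau\varphi\Bigl(\sum_jQ_j\Bigr)-\sum_j\tau\varphi(Q_j)\Bigr|
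 \le\tfrac12\|\varphi''\|_\infty\sum_{i\ne j}\tau(Q_iQ_j).
\]
\end{lemma}

\begin{proof}
The operator matrix $(Q_i^{1/2}Q_j^{1/2})_{i,j}$ has the same nonzero
spectral distribution as $\sum_jQ_j$. Its block diagonal part is an
average of its unitary conjugates. Hence
$\tau\Phi(\sum_jQ_j)\ge\sum_j\tau\Phi(Q_j)$ for every convex $\Phi$ with
$\Phi(0)=0$. Take $\Phi(x)=\frac12\|\varphi''\|_\infty x^2\pm\varphi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\varepsilon\le1$. Stability follows from
Theorem~\ref{thm:resolvent}. On stable samples, Plancherel's identity
gives
$Q_{N,\delta}=\frac1{2\pi}\int R_N(z_\omega)R_N(z_\omega)^*\dd\omega$,
where $z_\omega=1+\delta+i\omega$. Transposition preserves both spectra
and \eqref{eq:H}, and $\mathsf c^*$ is again circular. We may therefore
work with
\begin{align*}
 Q_{N,\delta}&=\frac1{2\pi}\int A_\omega\dd\omega,&A_\omega&=R_N(z_\omega)^*R_N(z_\omega),\\
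 q_\delta&=\frac1{2\pi}\int\mathsf a_\omega\dd\omega,&\mathsf a_\omega&=\mathsf r(z_\omega)^*\mathsf r(z_\omega).
\end{align*}
Let $\Omega_N$ be the event of Theorem~\ref{thm:resolvent}. On it,
$\tau_NA_\omega\le32/(\varepsilon(2\delta+\omega^2))$ for all $\omega$ and
all $\delta\ge(1+\varepsilon)\delta_c$. By Corollary~\ref{cor:identify}
and \eqref{eq:m12},
\begin{equation}\label{eq:circ-two}
 \tau\mathsf a_\omega=\frac1{\kappa(z_\omega)}\le\frac1{2\delta+\omega^2},\qquad
 \tau(\mathsf a_\omega\mathsf a_{\omega'})
 =\frac{|z_\omega z_{\omega'}|^2}{\kappa(z_\omega)\kappa(z_{\omega'})|z_\omega\bar z_{\omega'}-1|^2}.
\end{equation}

Let $f$ be the constant one or a real smooth function of compact support
in $[0,\infty)$. Put $\varphi(x)=xf(x)$, so that
$\nu_{N,\delta}(f)=\delta^{-3/2}\tau_N\varphi(\delta^2Q_{N,\delta})$.
Fix $0<\theta<1$. Choose polynomials $\pi_-\le f\le\pi_+$ on $[0,\infty)$
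with $\pi_+-\pi_-\le\theta$ on $[0,3]$. To obtain them, approximate $f$
within $\theta/4$ on $[0,4]$ and add $\pm(\theta/4+(2x/7)^k)$ with $k$
large. Fix $P\ge3$ larger than their degrees.

\emph{Frequency blocks.}
Let $(1+\varepsilon)\delta_c\le\delta\le2\bar\delta_N$ be deterministic.
Take $\eta=\delta$ and $\mathcal G$ as in Corollary~\ref{cor:overlap}. For
fixed $A,K\ge1$, divide $[-A\sqrt\delta,A\sqrt\delta]$ into intervals
$I_j$ of a common length in $[K\delta,2K\delta]$. Put
\[
 Q_j=\frac1{2\pi}\int_{I_j\cap\mathcal G}A_\omega\dd\omega,\qquad
 q_j=\frac1{2\pi}\int_{I_j}\mathsf a_\omega\dd\omega,\qquad
 \mathfrak e=\delta^{1/16}+(N\delta^2)^{-1/48}.
\]
For $p\le P$ and $|\omega_i|\le A\sqrt\delta$,
Proposition~\ref{prop:traces} and Corollary~\ref{cor:identify} give
\begin{equation}\label{eq:pointwise}
 \E\bigl|\one_{\{\omega_1,\dots,\omega_p\in\mathcal G\}}\tau_N(A_{\omega_1}\cdots A_{\omega_p})
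 -\tau(\mathsf a_{\omega_1}\cdots\mathsf a_{\omega_p})\bigr|\le C\mathfrak e\,\delta^{2-3p}.
\end{equation}
On the exceptional events we used that both terms are
$O(\delta^{2-3p})$, by \eqref{eq:apriori} and Lemma~\ref{lem:ode}.

We record three errors. The first two are
\[
 \mathcal E_1=\delta^{-1/2}\bigl|[-A\sqrt\delta,A\sqrt\delta]\setminus\mathcal G\bigr|,\qquad
 \mathcal E_2=\sum_{p=1}^P\delta^{2p-3/2}\Bigl|\sum_j(\tau_NQ_j^p-\tau q_j^p)\Bigr|.
\]
Both have mean $O(\mathfrak e)$. For $\mathcal E_1$ this is
Proposition~\ref{prop:traces}(iii). For $\mathcal E_2$, integrate
\eqref{eq:pointwise} over $\bigcup_jI_j^p$, which has volume
$O(\delta^{p-1/2})$.

The third concerns the overlaps
\[
 \mathcal O_N=\delta^{5/2}\sum_{i\ne j}\tau_N(Q_iQ_j),\qquad
 \mathcal O=\delta^{5/2}\sum_{i\ne j}\tau(q_iq_j).
\]
Among pairs of frequencies at distance $v\delta$, those in different
blocks occupy a set of length at most $CA\sqrt\delta\min(1,v/K)$. By
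\eqref{eq:circ-two},
\[
 \mathcal O\le CA\int_0^\infty\frac{\min(1,v/K)}{(1+v)^2}\dd v\le CAK^{-1/2},
\]
with an absolute constant. Let $\mathcal E_3=(\mathcal O_N-\mathcal O)_+$.
For each pair of frequencies, use the better of \eqref{eq:pointwise} and
Corollary~\ref{cor:overlap}. This gives
\[
 \E\mathcal E_3\le C\int_0^\infty\min(\mathfrak e,v^{-5/4})\dd v+C\delta^{1/16}\le C\mathfrak e^{1/5}.
\]

\emph{Comparison at one damping.}
Use \eqref{eq:lip} to discard the frequencies outside
$\bigcup_jI_j\cap\mathcal G$, and then apply Lemma~\ref{lem:blocks}. On
$\Omega_N$,
\[
 \Bigl|\nu_{N,\delta}(f)-\delta^{-3/2}\sum_j\tau_N\varphi(\delta^2Q_j)\Bigr|
 \le C_{f,\varepsilon}\bigl(A^{-1}+\mathcal O+\mathcal E_1+\mathcal E_3\bigr).
\]
The same bound holds for the circular model, without $\mathcal E_1$ and
$\mathcal E_3$. By Theorem~\ref{thm:feng}, the spectrum of $\delta^2q_j$
lies in $[0,3]$. By \eqref{eq:circ-two},
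$\delta^{1/2}\sum_j\tau q_j\le1$. The inequalities
$x\pi_-\le\varphi\le x\pi_+$ therefore give
\[
 \delta^{-3/2}\Bigl|\sum_j\bigl(\tau_N\varphi(\delta^2Q_j)-\tau\varphi(\delta^2q_j)\bigr)\Bigr|\le\theta+C\mathcal E_2 .
\]
Choose first $A$ and then $K$ so large that
$2C_{f,\varepsilon}(A^{-1}+\mathcal O)\le\theta$. By Markov's inequality,
\begin{equation}\label{eq:one-delta}
 \Prob\bigl(\Omega_N,\ |\nu_{N,\delta}(f)-\nu_\delta(f)|>3\theta\bigr)\le C\mathfrak e^{1/5}.
\end{equation}

\emph{All dampings at once.}
Apply \eqref{eq:one-delta} at the points
$\delta^{(m)}=(1+\varepsilon)(1+\theta)^m\delta_c\le2\bar\delta_N$,
$m\ge0$. The right sides are bounded by two geometric sequences, and
their sum is $O(\bar\delta_N^{1/80}+\log^{-1/240}N)=o(1)$. By
Theorem~\ref{thm:feng}, with probability tending to one,
$|\nu_{N,\delta}(f)-\nu_*(f)|\le4\theta$ at all these points. The same is
true for the constant function one.

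Let $\delta^{(m)}\le\delta\le\delta^{(m+1)}$. The covariance decreases
with the damping. The bounds on the total masses at the two ends
therefore give
\[
 \delta^{1/2}\tau_NQ_{N,\delta^{(m)}}\le C,\qquad
 \delta^{1/2}\tau_N(Q_{N,\delta^{(m)}}-Q_{N,\delta})\le C\theta,
\]
with an absolute constant. In
$\delta^{-3/2}\tau_N\varphi(\delta^2Q_{N,\delta})$, replace $Q_{N,\delta}$
by $Q_{N,\delta^{(m)}}$ using \eqref{eq:lip}, and then replace $\delta$ by
$\delta^{(m)}$ in the two scale factors. Each change is at most
$C\theta\operatorname{Lip}(\varphi)$. Since $\theta$ is arbitrary,
\eqref{eq:weak} holds for our class of functions $f$.

\emph{Counts and ranks.}
From any subsequence, extract a further one along which \eqref{eq:weak}
holds almost surely for $f=1$ and for a countable dense family of smooth
compactly supported functions. Fix such an outcome and any sequence
$\delta_N\in\mathcal I_N$. Then $\nu_{N,\delta_N}\Rightarrow\nu_*$.

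The rest is the deterministic argument of \cite[Section~6]{Feng}. The
normalized count in \eqref{eq:counts} equals
$\int_{(x,\infty)}y^{-1}\nu_{N,\delta_N}(\mathrm dy)$. It tends to $H(x)$,
because $\nu_*$ has no atoms. The convergence is uniform on $[a,b]$,
because the counts are monotone and $H$ is continuous. Finally,
$N\delta_N^{3/2}$ tends to infinity and is $o(N)$, and $H$ is strictly
decreasing on $(0,1/2)$. The counts on the two sides of $H^{-1}(r)$
therefore bracket the rank $\lceil rN\delta_N^{3/2}\rceil$, and the
rescaled eigenvalue tends to $H^{-1}(r)$. Monotonicity in $r$ makes this
uniform on $[a,b]$.

The sequence $\delta_N$ was arbitrary. Hence the suprema in
\eqref{eq:weak}--\eqref{eq:ranks} tend to zero almost surely along the
extracted subsequence, which proves convergence in probability.
\end{proof}

\end{document}
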